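\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\di}{\operatorname{div}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{Maximal Discontinuity of Minimizers for Meyer's Image Decomposition Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We will study how the minimizers of the problem:
\[
\inf\{J(u)+J^*(v/\mu): f=u+v\}
\]
depend on the image $f$, where $J$ is the isotropic total variation. Awi and Gupta asked whether the minimizer is unique. We will show that it cannot even be chosen continuously, and that continuity fails by the largest possible margin. For the forward difference discretization on an $N\times N$ grid with $N\ge64$, we will construct two sequences of images with a common limit. Each term has a unique minimizer, and the textures of the two sequences are the opposite checkerboards $\pm2\sqrt2\mu(-1)^{i+j}$ outside a set of $O(N^{\log_23})$ pixels. Consequently, in the worst case over all images, no continuous map approximates the texture better than the zero map, up to a factor $1-o(1)$. For the continuous problem on any rectangle, the best worst-case error of a continuous map is infinite in $L^2$, and in Meyer's norm it is exactly $\mu$, the error of the zero map. The same results hold for the penalized model of Aujol, Aubert, Blanc-F\'eraud and Chambolle.
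\end{abstract}

\section{Introduction}
Variational models split an image $f\in L^2(\Omega)$ into a geometric part $u$, measured by the total variation $J$, and a texture $v$. In the model of Rudin, Osher and Fatemi \cite{rof}, the texture is the orthogonal projection of $f$ onto a ball of the polar $J^\circ$ of $J$ (see \cite{cha}), so it is a $1$-Lipschitz function of $f$. Meyer \cite{mey} proposed to measure the texture by $J^\circ$ itself. To compute such decompositions, Aujol et al.\ \cite{auj} introduced the problem:
\begin{equation}\label{eq:pen}
\inf\Big\{J(u)+\frac1{2\lambda}\|f-u-v\|^2: J^\circ(v)\le\mu\Big\}
\end{equation}
together with its limit:
\begin{equation}\label{eq:lim}
\inf\{J(u)+J^*(v/\mu): f=u+v\}=\inf\{J(f-v):J^\circ(v)\le\mu\}.
\end{equation}
We will regard Problem \eqref{eq:lim} as the case $\lambda=0$ of Problem \eqref{eq:pen}.

Awi and Gupta \cite{ag} took up the open question of uniqueness in Problem \eqref{eq:lim} and in its discrete version. They reduced it to a projection, in a given norm, onto the polar of the unit ball of that norm. They characterized uniqueness for polygonal norms in the plane, and conjectured from numerical experiments that the discrete minimizer is always unique. Optimality conditions and explicit solutions for Meyer's original functional $J(u)+\alpha J^\circ(v)$ are studied in \cite{duv,had,kos}, and it is known that this functional may have several minimizers.

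In finite dimensions, uniqueness would make the texture a continuous function of the image, by compactness. A failure of uniqueness need not destroy this property, since one may break ties by a fixed rule. Indeed, Finzel and Li \cite{fl} proved that the projection onto a polyhedron in a polyhedral norm has a continuous piecewise affine selection. This covers the polygonal examples of \cite{ag}, as well as Problem \eqref{eq:lim} for the anisotropic discrete total variation. Other metric projections have no continuous selection, notably in $L^1$-approximation \cite{lwm,pin}. We know of no earlier result which decides this matter for Problems \eqref{eq:pen} and \eqref{eq:lim} with the isotropic total variation.

We will show that no tie-breaking rule is continuous, and we will determine how close a continuous map can come. Let $\U$ be the set of images with a unique minimizer, and let $V(f)$ be the texture of $f\in\U$. We allow any continuous map $\Phi$ defined on all images, and we measure its error only on $\U$, where the correct answer is unambiguous. On the $N\times N$ grid we will prove (Theorem \ref{thm:disc} and Corollary \ref{cor:disc}) that
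\[
\inf_\Phi\sup_{f\in\U}\|\Phi(f)-V(f)\|_X=\big(1-O(N^{-\log_2(4/3)})\big)\,2\sqrt2\,\mu N .
\]
Every admissible texture has Euclidean norm at most $2\sqrt2\mu N$, so $\Phi=0$ is asymptotically optimal. The images which give this rate have a range that grows with $N$. However, any fixed fraction of $2\sqrt2\mu N$ smaller than one is already forced, for large $N$, by images whose range does not depend on $N$.

When $\Omega$ is a rectangle, we will prove (Theorem \ref{thm:cont} and Corollary \ref{cor:cont}) that
\[
\inf_\Phi\sup_{f\in\U}J^\circ(\Phi(f)-V(f))=\mu,\qquad
\inf_\Phi\sup_{f\in\U}\|\Phi(f)-V(f)\|_{L^2(\Omega)}=\infty .
\]
All these results hold for every $\lambda\ge0$ and $\mu>0$. They apply, for instance, to any fixed number of continuous iterations from a fixed starting point, and to any neural network with continuous activations. They concern the distance to the minimizer, not the value of the energy. As a by-product, uniqueness fails in both settings (Remark \ref{rmk:nonunique}).

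\section{Definitions and Notations}
Throughout, $\lambda\ge0$ and $\mu>0$ are fixed, and $|\cdot|$ is the Euclidean norm of $\R^2$.

\medskip\noindent\textbf{Continuous Images:}
\begin{enumerate}[(i)]
\item The set $\Omega\subset\R^2$ is a bounded open rectangle. For $u\in L^2(\Omega)$ we set $J(u)=|Du|(\Omega)$ if $u\in BV(\Omega)$, and $J(u)=\infty$ otherwise.
\item We will use the Gauss--Green formula \cite[Section 5.3]{eg} in the following form. If $\Omega'$ is a bounded Lipschitz domain and $z$ is a Lipschitz vector field on $\overline{\Omega'}$ which is tangent to $\partial\Omega'$ almost everywhere, then
\begin{equation}\label{eq:green}
-\int_{\Omega'}g\di z=\int_{\Omega'}z\cdot Dg\quad\text{for all }g\in BV(\Omega').
\end{equation}
\end{enumerate}

\noindent\textbf{Discrete Images:}
\begin{enumerate}[(i)]
\item As in \cite{ag,cha}, the space $X=\R^{N\times N}$ carries the Euclidean norm $\|\cdot\|_X$, and
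\[
(\nabla u)_{i,j}=(u_{i+1,j}-u_{i,j},\,u_{i,j+1}-u_{i,j}),\qquad J_d(u)=\sum_{i,j}|(\nabla u)_{i,j}|,
\]
where a difference which leaves the grid is replaced by zero. We call $i$ the row and $j$ the column.
\item The adjoint $\nabla^*=-\di$ is given by
\[
(\nabla^*z)_{i,j}=z^1_{i-1,j}-z^1_{i,j}+z^2_{i,j-1}-z^2_{i,j},
\]
where terms which do not correspond to an edge of the grid are omitted. We will use the same formulas on $\Z^2$. We write $\|z\|_\infty=\max|z_{i,j}|$.
\end{enumerate}

\noindent\textbf{Notations Common to Both Settings:}
\begin{enumerate}[(i)]
\item The pair $(\mathcal X,J)$ stands for $(L^2(\Omega),J)$ or $(X,J_d)$. We set $J^\circ(v)=\sup\{\pair vg:J(g)\le1\}$ and
\[
K=\{v:J^\circ(v)\le1\}=\{v:\pair vg\le J(g)\text{ for all }g\in\mathcal X\}.
\]
The Legendre transform $J^*$ is zero on $K$ and infinite elsewhere.
\item The set $\U$ consists of the $f\in\mathcal X$ for which Problem \eqref{eq:pen} has exactly one minimizer $(u,v)$. For such $f$ we set $V(f)=v$.
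\end{enumerate}

In the discrete case $K=\{\nabla^*p:\|p\|_\infty\le1\}$ and $\|\nabla\|^2\le8$ (see \cite{cha}). Thus $J_d(v)\le2\sqrt2N\|v\|_X$ by the Cauchy--Schwarz inequality, and by duality
\begin{equation}\label{eq:radius}
\|v\|_X\le2\sqrt2\,N\,J_d^\circ(v).
\end{equation}

\section{Certificates for Minimizers}
The two lemmas of this section are standard in nature. The first is convex duality, and similar conditions appear in \cite{duv,had,kos}. The second is a quantitative form of the usual two-sequence obstruction to continuous selections \cite{dk}.

\begin{dfn}
We say that $w\in\mathcal X$ certifies the pair $(u,v)$ if
\[
v,w\in K,\qquad \pair wu=J(u),\qquad \pair vw=J(w).
\]
If $w$ certifies no other pair with the same sum $u+v$, we say that $(u,v)$ is rigid.
\end{dfn}

\begin{lem}\label{lem:cert}
Suppose $w$ certifies $(u,v)$, and let $f=\mu(u+v)+\lambda w$. The minimizers of Problem \eqref{eq:pen} are exactly the pairs $(\mu u',\mu v')$ such that $u'+v'=u+v$ and $w$ certifies $(u',v')$. In particular, if $(u,v)$ is rigid, then $f\in\U$ and $V(f)=\mu v$.
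\end{lem}

\begin{proof}
Let $v'\in K$ and $r=f-\mu(u'+v')$. For $\lambda>0$ the energy of $(\mu u',\mu v')$ equals
\[
\mu\big[J(u')-\pair w{u'}\big]+\mu\big[J(w)-\pair{v'}w\big]+\frac{\|r-\lambda w\|^2}{2\lambda}
+\Big(\pair wf-\mu J(w)-\frac\lambda2\|w\|^2\Big).
\]
The last term is a finite constant. The first three are nonnegative and vanish at $(u,v)$, so the minimizers are the pairs at which they all vanish. For $\lambda=0$ we have $r=0$, and the same identity holds without the third term.
\end{proof}

\begin{lem}\label{lem:two}
Suppose that two sequences $f_n^+,f_n^-\in\U$ have a common limit $f$ and that $V(f_n^\pm)\to v^\pm$. Let $\mathcal N$ be either $J^\circ$ or the norm of $\mathcal X$. If $\Phi:\mathcal X\to\mathcal X$ is continuous from the norm topology to the weak topology, then
\[
\sup_{n,\pm}\mathcal N\big(\Phi(f_n^\pm)-V(f_n^\pm)\big)\ge\tfrac12\mathcal N(v^+-v^-).
\]
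\end{lem}

\begin{proof}
Since $\mathcal N$ is weakly lower semicontinuous, the left side is at least $\max_\pm\mathcal N(\Phi(f)-v^\pm)$. The triangle inequality finishes the proof.
\end{proof}

\section{The Discrete Problem}
We will first build a block on $\Z^2$, supported in a triangle, whose certificate depends on a parameter $t\ge0$. At $t=0$, a checkerboard can be moved between $u$ and $v$ at no cost. For $t>0$, nothing can be moved. We will then pack the grid with such blocks.

\subsection{A Triangular Block}
Let $c=1/\sqrt2$, let $m\ge28$ be an integer, and set
\[
P=\{(i,j):i,j\ge0,\ 12\le i+j\le m\},\qquad P'=\{(i,j)\in P:i+j<m\}.
\]
The \emph{core} of the block is the set $\{i,j\ge5,\ 21\le i+j\le m-7\}$. We call a function \emph{symmetric} if $u_{i,j}=u_{j,i}$, and a vector field symmetric if $z^1_{i,j}=z^2_{j,i}$. For $t\in[0,1/10]$ define
\[
b_0=1-2t,\quad b_1=\frac{1+c}2-t,\quad b_j=c\ \ (j\ge2),\qquad
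a_j=\begin{cases}-\sqrt{1-b_j^2},&0\le j\le4\\ c,&j\ge5,\end{cases}
\]
and $\sigma_j=a_j/b_j$. Thus $\sigma_0\le0$, with equality only at $t=0$. Moreover $\sigma_1<0$, $\sigma_2=\sigma_3=\sigma_4=-1$, and $\sigma_j=1$ for $j\ge5$. For $(i,j)\in P'$ with $i\ge j$, we will consider the conditions:
\begin{align}
u_{i+1,j}-u_{i,j}&=\sigma_j(u_{i,j+1}-u_{i,j}),\label{eq:R}\\
u_{i,j+1}&>u_{i,j}.\label{eq:I}
\end{align}
Together they say that $(\nabla u)_{i,j}$ is a positive multiple of $(a_j,b_j)$. Each column with $\sigma_j=-1$ triples the amplitude of an alternating solution of \eqref{eq:R}. This is what allows the following texture to reach the extremal amplitude $2\sqrt2$.

\begin{lem}\label{lem:q}
There is a symmetric vector field $q$ with $\|q\|_\infty\le1$, supported in
\[
Z=\{(i,j):13\le i+j\le m-2,\ \text{and}\ \min(i,j)=1\text{ or }\min(i,j)\ge3\},
\]
such that $h=\nabla^*q$ satisfies \eqref{eq:R} for $t=0$ and equals $2\sqrt2(-1)^{i+j}$ on the core.
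\end{lem}

\begin{proof}
Write $h_j$ and $q_j=(q_j^1,q_j^2)$ for the $j$-th columns, viewed as sequences in $i\in\Z$. Let $S$ be the shift $(Sx)_i=x_{i+1}$. With $\tau=-1/\sigma_1>0$ taken at $t=0$ and $\gamma=1+2\tau$, define
\[
A=\frac{2-S}3,\qquad B=\frac{1+\tau-\tau S}{\gamma},\qquad C=\frac{2-S^2}3,\qquad D=\frac{1-S}2 .
\]
These operators commute and have norm at most one on $\ell^\infty$. Also $C=\frac43D+SA$.

Let $\psi_i=c(-1)^{i+1}$ for $16\le i\le m-6$ and $\psi_i=0$ otherwise. Set $Q=A^3BD\psi$, let $q_j=0$ for $j\le0$ and for $j=2$, and define
\begin{align*}
q_1&=\Big(\tfrac2{27}S(\gamma^{-1}+B)D\psi,\ \tfrac4{27}BD^2\psi\Big),&
q_3&=\Big(\tfrac12S\big(\tfrac49D+AC\big)AB\psi,\ A^2BCD\psi\Big),\\
q_4&=(SQ,\,Q),& q_j&=(S^{j-4}Q,\,S^{j-4}Q)\quad(j\ge5).
\end{align*}
Every component is bounded by $c$, so $\|q\|_\infty\le1$. The polynomials in $S$ applied to $\psi$ have degree $3$ in $q_1$, at most $6$ in $q_3$ and $q_4$, and $5$ in $Q$. Hence $q$ vanishes unless $13\le i+j\le m-2$.

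The columns of $h=\nabla^*q$ are $h_j=2S^{-1}Dq_j^1+q_{j-1}^2-q_j^2$. They vanish for $j\le0$, and substitution gives
\begin{gather*}
h_1=\tfrac4{27\gamma}D^2\psi,\quad h_2=\tfrac4{27}BD^2\psi,\quad h_3=\tfrac49ABD^2\psi,\quad h_4=\tfrac43A^2BD^2\psi,\\
h_j=4S^{j-5}A^3BD^2\psi\quad(j\ge5).
\end{gather*}
For $h_4$ we used $2DQ-Q=-SQ$ and the identity for $C$. Therefore $h_0=0$, $h_2=\gamma Bh_1$, $h_{j+1}=(2-S)h_j$ for $j=2,3,4$, and $h_{j+1}=Sh_j$ for $j\ge5$. These relations give \eqref{eq:R} at $t=0$. The polynomial $A^3BD^2$ has degree $6$ and takes the value $1$ at $S=-1$. Thus $h_{i,j}=4c(-1)^{i+j}$ when $j\ge5$ and $16\le i+j-5\le m-12$.

Finally, we keep $q$ on $\{i\ge j\}$ and redefine it on $\{i<j\}$ by symmetry. This changes nothing on $\{i,j\ge5\}$, where $q$ was already symmetric, or on $\{i+j\le12\}$, where it vanishes. So the formulas for $h$ remain valid for $i\ge j-1$ and on the core, and $q$ is now supported in $Z$.
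\end{proof}

Note that $h$ is symmetric and supported in $P\cap\{13\le i+j\le m-1\}$.

\begin{lem}\label{lem:u}
For all small $t\ge0$ there are symmetric functions $u_+^t,u_-^t$, depending continuously on $t$, such that:
\begin{enumerate}[(i)]
\item They are positive on $P$, vanish outside $P$, and satisfy \eqref{eq:R} and \eqref{eq:I}.
\item Their values on $\{i+j=12\}$ depend neither on $t$ nor on the sign.
\item We have $u_+^0+h=u_-^0-h$.
\end{enumerate}
\end{lem}

\begin{proof}
First take $t=0$, and set $u_{i,j}=i+j$ on $P\cap\{i,j\ge5\}$. For $j=4,3,2,1,0$ in turn, choose $u_{12-j,j}$ and fill in column $j$ of $P$ by the recursion
\begin{equation}\label{eq:rec}
u_{i+1,j}=(1-\sigma_j)u_{i,j}+\sigma_ju_{i,j+1}.
\end{equation}
Since $1-\sigma_j\ge1$, every entry of the column tends to $-\infty$ with the initial value. We can thus choose that value so that \eqref{eq:I} holds in column $j$. Extend $u$ to $P$ by symmetry, add a constant to make it positive, and set $u=0$ outside $P$. For large $M$, the functions $u_\pm^0=Mu\mp h$ satisfy (i) and (iii), and they agree on $\{i+j=12\}$.

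For $t>0$, recompute column $1$ and then column $0$ of $u_\pm^0$ by \eqref{eq:rec}, with the same initial values and the new $\sigma_1,\sigma_0$. Change rows $1$ and $0$ symmetrically. The result is continuous in $t$, so the strict inequalities persist for small $t$.
\end{proof}

Let $z^t=\nabla u_\pm^t/|\nabla u_\pm^t|$, with $z^t=0$ where the gradient vanishes. This field is symmetric, and its nonzero values on $\{i\ge j\}$ are:
\begin{equation}\label{eq:z}
z^t_{i,j}=\begin{cases}
(a_j,b_j),&(i,j)\in P'\\
(0,1),&j=-1,\ 12\le i\le m\\
(-c,-c),&j\ge0,\ i+j=m\\
\text{a vector with positive entries},&j\ge0,\ i+j=11.
\end{cases}
\end{equation}
By Lemma \ref{lem:u}(ii), the vectors in the last line depend neither on $t$ nor on the sign. So $z^t$ is the same for both signs and is continuous in $t$. Set $w^t=\nabla^*z^t$.

Given a function $w$, we call a pixel $(i,j)$ \emph{pinned} if $\nabla w\ne0$ at each of $(i,j)$, $(i-1,j)$ and $(i,j-1)$.

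\begin{lem}\label{lem:w}
For all small $t>0$ the following claims hold:
\begin{enumerate}[(i)]
\item We have $\nabla w^t=0$ on $Z$.
\item The pixel $(13,-1)$ and the pixels $(i,0)$ with $12\le i\le m$ are pinned for $w^t$.
\item If $z^t_{i,j}\ne0$ and its first component vanishes, then $(i,j+1)$ is pinned for $w^t$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For $i\ge j\ge0$ and $13\le i+j\le m-1$, formula \eqref{eq:z} gives $w^t_{i,j}=b_{j-1}-b_j$, where $b_{-1}=1$. This equals $2t$ for $j=0$, equals $(1-c)/2-t$ for $j=1,2$, and vanishes for $j\ge3$. The claim follows by symmetry.

(ii) By continuity it suffices to consider $w=w^0$. From \eqref{eq:z} we read
\begin{gather*}
w_{i,-2}=0,\quad w_{i,-1}=-1\quad(12\le i\le m),\qquad w_{i,1}=\tfrac{1-c}2\quad(12\le i\le m-2),\\
w_{11,0}<0<w_{12,0},\qquad w_{i,0}=0\quad(13\le i\le m-1),\qquad w_{m,0}=1+2c,\qquad w_{m+1,0}=-c.
\end{gather*}
Hence $\nabla w\ne0$ at $(i,-2)$ and $(i,-1)$ for $12\le i\le m$, and at $(i,0)$ for $11\le i\le m$.

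(iii) For $t>0$ all the numbers $a_j$ and $b_j$ are nonzero. By \eqref{eq:z} and symmetry, the only pixels in question are $(i,-1)$ with $12\le i\le m$, and (ii) applies.
\end{proof}

\subsection{Nearby Images with Opposite Textures}

\begin{thm}\label{thm:disc}
Let $k\ge6$ be an integer and $N\ge2^k$. There are two sequences $f_n^+,f_n^-\in\U\subset X$ with a common limit, such that the sequences $V(f_n^\pm)$ converge and
\[
V(f_n^\pm)_{i,j}=\pm2\sqrt2\,\mu\,(-1)^{i+j}
\]
for all $n$ and all $(i,j)$ outside a fixed set of at most $125(3/4)^kN^2$ pixels. The entries of $f_n^\pm$ are bounded in absolute value by $M_k\mu+4\lambda$, where $M_k$ depends only on $k$.
\end{thm}

\begin{proof}
\emph{Step 1: Packing.} Index the grid by $\{0,\dots,N-1\}^2$, which does not change the parity of $i+j$. Split the square $\{0,\dots,r-1\}^2$ into the triangle $T_r=\{i,j\ge0,\ i+j<r\}$, which we say has size $r$, and its complement $T_r'$. We will use the recursion of the Sierpi\'nski gasket: $T_1'$ is empty, and $T'_{2r}$ is the disjoint union of
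\[
(r,r)+T_r,\qquad (r,r)+T_r',\qquad(0,r)+T_r',\qquad(r,0)+T_r'.
\]
By induction, a square of side $2^l$ is partitioned into translated triangles whose sizes are powers of two and add up to $3^l$.

Now partition the grid into maximal dyadic squares of side at most $2^k$. There are at most $N^2/4^k$ squares of side $2^k$, and at most $2N/2^l$ of side $2^l$ for each $l<k$. The sizes of all the resulting triangles therefore add up to at most
\[
(3/4)^kN^2+4N(3/2)^k\le5(3/4)^kN^2 .
\]
In each triangle of size $r\ge64$, place the block with $m=r-7$, with its origin at the point $(2,2)$ of the triangle. There is at least one block. The core misses at most $7$ rows, $7$ columns, $9$ antidiagonals and $66$ further pixels of its triangle, hence at most $25r$ pixels. A triangle of size $r\le32$ has fewer than $25r$ pixels in total. So at most $125(3/4)^kN^2$ pixels lie outside the cores.

In the coordinates of a block, $z^t$ is supported in $\{i,j\ge-1,\ i+j\le m\}$ and $\nabla w^t$ in $\{i,j\ge-2,\ i+j\le m+1\}$. These sets lie in the triangle of the block and avoid the last row and column of the grid. Thus the blocks do not interact, and the operators of the grid act on them as those of $\Z^2$ do. From now on, $u_\pm^t,z^t,w^t,q,h$ denote the sums over all blocks. All translations have even coordinates, so $h=2\sqrt2(-1)^{i+j}$ on every core.

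\emph{Step 2: Certificates.} Let $t>0$ be small. Put $p^t=\nabla w^t/|\nabla w^t|$, with $p^t=0$ where $\nabla w^t=0$, and set
\[
v_\pm^t=\nabla^*(p^t\pm q)=\nabla^*p^t\pm h .
\]
By Lemmas \ref{lem:q} and \ref{lem:w}(i), the fields $p^t$ and $q$ have disjoint supports. Hence $v_\pm^t\in K$ and $\pair{v_\pm^t}{w^t}=J_d(w^t)$. The definition of $z^t$ gives $w^t\in K$ and $\pair{w^t}{u_\pm^t}=J_d(u_\pm^t)$. So $w^t$ certifies both pairs $(u_\pm^t,v_\pm^t)$. On the cores $\nabla^*p^t=0$, and thus $v_\pm^t=\pm h$.

\emph{Step 3: Rigidity.} Let $(u',v')$ be any pair certified by $w^t$. The equality $\sum z^t\cdot\nabla u'=\sum|\nabla u'|$ forces $\nabla u'=|\nabla u'|z^t$ at every pixel. Similarly, if $v'=\nabla^*p'$ with $\|p'\|_\infty\le1$, then $p'=p^t$ wherever $\nabla w^t\ne0$. If moreover $u'+v'=u_\pm^t+v_\pm^t$, the function $g=u'-u_\pm^t=v_\pm^t-v'$ therefore satisfies:
\begin{equation}\label{eq:g}
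(\nabla g)_{i,j}\in\R z^t_{i,j}\ \text{ at every pixel},\qquad g=0\ \text{ at every pinned pixel}.
\end{equation}
Let $j_0$ be the first column in which $z^t$ is not identically zero. It is column $-1$ of some block, so $j_0\ge1$ and it contains a pinned pixel. By \eqref{eq:g}, the function $g$ is equal to a single constant on the columns $0,\dots,j_0$, and this constant is zero.

Suppose now that $g$ vanishes on a column $j<N-1$. Then $(\nabla g)_{i,j}=(0,g_{i,j+1})$. If $g_{i,j+1}\ne0$, then $z^t_{i,j}$ is nonzero and has vanishing first component. By Lemma \ref{lem:w}(iii), the pixel $(i,j+1)$ is pinned, which contradicts \eqref{eq:g}. By induction $g=0$, so both pairs are rigid.

\emph{Step 4: The limit.} Choose $t_n\downarrow0$ such that $p^{t_n}$ converges, and set
\[
f_n^\pm=\mu(u_\pm^{t_n}+v_\pm^{t_n})+\lambda w^{t_n}.
\]
Lemma \ref{lem:cert} gives $f_n^\pm\in\U$ and $V(f_n^\pm)=\mu v_\pm^{t_n}$. By Lemma \ref{lem:u}(iii), the two sequences have the same limit. The bound on the entries follows because the blocks have size at most $2^k$ and elements of $K$ have entries bounded by $4$.
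\end{proof}

\begin{cor}\label{cor:disc}
For $N\ge64$, with the infima taken over all continuous maps $\Phi:X\to X$, we have
\[
\big(1-167N^{-\log_2(4/3)}\big)\mu\le\inf_\Phi\sup_{f\in\U}\frac{\|\Phi(f)-V(f)\|_X}{2\sqrt2N}
\le\inf_\Phi\sup_{f\in\U}J_d^\circ(\Phi(f)-V(f))\le\mu .
\]
Both infima are positive for every $N\ge64$, so there is no continuous selection of minimizers.
\end{cor}

\begin{proof}
Take $k=\lfloor\log_2N\rfloor$ in Theorem \ref{thm:disc}. The proportion $\theta$ of pixels outside the cores satisfies $\theta<1$ and $\theta\le167N^{-\log_2(4/3)}$. By Lemma \ref{lem:two}, the first infimum is at least $\mu\sqrt{1-\theta}\ge\mu(1-\theta)$. The other inequalities follow from \eqref{eq:radius} and the choice $\Phi=0$.
\end{proof}

\begin{rmk}
The constant $167$ is wasteful. A triangle of size $r\ge64$ has a core of $(r-23)(r-22)/2-66$ pixels. For $N=512$ the cores contain $170586$ pixels, which is more than $65\%$ of the image.
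\end{rmk}

\section{The Continuous Problem}
Here the certificate will pass from $-\kappa$ to $\kappa$ across a layer of width $2\eps$. The texture is determined on this layer. Since the layer crosses all the level lines of the geometric part, the minimizer is unique. As $\eps\to0$ the layer disappears, and the constraint disappears with it.

Fix $0<\kappa\le10^{-5}$. The dilation $g\mapsto r^{-1}g(\cdot/r)$ preserves the $L^2$-norm, $J$ and $J^\circ$. After a dilation and a rigid motion, we may therefore assume that
\[
\Omega=(-L,L)\times(-1,2m-1),\qquad L\ge3/\kappa,
\]
for some integer $m\ge1$. We will write all formulas on the strip $|y|\le1$. Functions are extended to $\Omega$ by even reflection across the lines $y=1,3,\dots$. Vector fields are reflected accordingly, so that their second component changes sign. For the fields $\nu,z,p,q$ below, that component vanishes on $y=\pm1$, so the reflection preserves Lipschitz continuity.

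\subsection{A Certificate with a Thin Transition Layer}
Define
\[
d(x,y)=\begin{cases}
y,&|x|\le3\\
|(x-3,y+1)|-1,&x\ge3\\
1-|(x+3,y-1)|,&x\le-3 .
\end{cases}
\]
The curve $\{d=0\}$ consists of a segment and two quarter circles, and it joins $(-4,1)$ to $(4,-1)$. The function $d$ is odd under $(x,y)\mapsto(-x,-y)$ and nondecreasing in each variable. On $\{|d|\le1/2\}$, the field $\nabla d$ is a Lipschitz unit field, tangent to the lines $y=\pm1$.

For $0<\eps\le1/4$, let $\phi(t)=\max(-1,\min(1,t/\eps))$ and define
\begin{gather*}
\omega=\kappa\phi(d),\qquad b(y)=-\kappa\int_{-1}^y\phi,\qquad a=\sqrt{1-b^2},\\
s(x,y)=x+\int_0^y\frac ba,\qquad \nu=(a,b),\qquad e=(-b/a,1).
\end{gather*}
The function $b$ is even, with $0\le b\le\kappa$ and $b(\pm1)=0$. Also $|s-x|\le2\kappa$ and $\nabla s=\nu/a$. We will call the level curves of $s$ \emph{leaves}. Inside the strip, each leaf has length $\ell=\int_{-1}^1a^{-1}\in[2,3]$. The coordinates $(s,y)$ preserve area, and in these coordinates $\di(Fe)=\partial_yF(s,y)$.

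Let $G(s)=\int_{-1}^1\omega\,dy$, the integral being taken along the leaf with label $s$. The function $G$ is odd and nondecreasing. It vanishes on $[-2,2]$ and equals $2\kappa$ for $s\ge5$. Hence the even function
\[
\chi(s)=1-\frac1\ell\int_0^sG
\]
has a single positive zero $s_\eps$, and $1/\kappa\le s_\eps\le5+3/(2\kappa)$. Set
\[
\Omega'=\Omega\cap\{|s|<s_\eps\},\qquad w=\omega\,\mathbf 1_{\Omega'} .
\]

\begin{lem}\label{lem:cal}
We have $w\in K$, and the following claims hold:
\begin{enumerate}[(i)]
\item If $U$ is Lipschitz, nondecreasing, and constant on each side of $[-2,2]$, then $\pair w{U(s)}=J(U(s))$.
\item If $\pair wu=J(u)$, then $u$ is a function of $s$ on $\{|s|<4\}$ and is constant on each of the sets $\{s>3.3\}$ and $\{s<-3.3\}$.
\end{enumerate}
\end{lem}

\begin{proof}
We will first prove that
\begin{equation}\label{eq:G}
G^2\le6000\,\kappa\,(1-\chi).
\end{equation}
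By symmetry we may take $s\ge0$. The leaves with $0\le s\le3.4$ lie in $\{-3\le x\le3.5\}$. There the Cartesian derivatives satisfy $0\le\omega_x\le\omega_y$. This is clear for $x\le3$. For $3\le x\le3.5$, it holds because $|d|\le1/4$ implies $y+1>1/2\ge x-3$. Hence $e\cdot\nabla\omega\ge\omega_x/2$, and integration along the leaf gives $G'\le4\kappa$ almost everywhere. So $G^2\le8\kappa\int_0^sG$ on $[0,3.4]$.

The leaves with $s\ge3.3$ lie in $\{x\ge3.25\}$, where $d-y\ge\sqrt{4+1/16}-2>1/100$. Therefore
\begin{equation}\label{eq:Gpos}
G(s)\ge\kappa\int_{-1}^1\phi(y+1/100)\,dy=\kappa/50\qquad(s\ge3.3).
\end{equation}
For $s\ge3.4$ this yields $G^2\le4\kappa^2\le2000\kappa\int_0^sG$. Since $\int_0^sG\le3(1-\chi)$, inequality \eqref{eq:G} follows.

On $\Omega'$ we now define
\[
z=\chi(s)\nu+\Theta e,\qquad
\Theta(s,y)=(1-\chi(s))\,b(y)+\int_{-1}^y\Big(\frac{G(s)}{\ell a}-(\omega+b')\Big),
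\]
again integrating along the leaf. Both $G/(\ell a)$ and $\omega+b'$ have integral $G(s)$ over $[-1,1]$, so $\Theta(s,\pm1)=0$. As $\chi(\pm s_\eps)=0$, the Lipschitz field $z$ is tangent to $\partial\Omega'$. Moreover,
\[
\di z=-\frac G{\ell a}+\chi b'+\partial_y\Theta=-\omega .
\]
The function $\omega+b'=\kappa(\phi(d)-\phi(y))$ is nonnegative for $s\ge0$ and nonpositive for $s\le0$, and the same is true of $G/(\ell a)$. It follows that $|\Theta|\le|G|+\kappa(1-\chi)$. Using $\nu\cdot e=0$, $|e|^2\le2$ and \eqref{eq:G}, we obtain
\[
|z|^2\le\chi^2+(24000\kappa+4\kappa^2)(1-\chi)\le\frac{1+\chi}2\le1 .
\]
By \eqref{eq:green}, we have $\pair wu=\int_{\Omega'}z\cdot Du\le J(u)$ for every $u\in BV(\Omega)$, so $w\in K$.

Where $\chi=1$ we have $\Theta=0$ and $z=\nu$. This includes the set $\{|s|\le2\}$, which proves (i). Conversely, equality forces $Du$ to be concentrated on $\{\chi=1\}$ and to satisfy $Du=\nu|Du|$. By \eqref{eq:Gpos}, that set lies in $\{|s|\le3.3\}$. Since the derivative of $u$ along the leaves vanishes, (ii) follows.
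\end{proof}

\begin{lem}\label{lem:rigid}
Every pair certified by $w$ is rigid.
\end{lem}

\begin{proof}
Suppose that $w$ certifies two pairs $(u,v)$ and $(u',v')$ with the same sum, and let $g=u'-u=v-v'$. On the open layer $O=\Omega\cap\{|d|<\eps\}$ we have $\nabla w=(\kappa/\eps)\nabla d$. For $\varphi\in C_c^\infty(O)$, the function $t\mapsto J(w+t\varphi)-\pair v{w+t\varphi}$ is nonnegative, vanishes at $0$, and is differentiable there. Hence $\pair v\varphi=\int_O\nabla d\cdot\nabla\varphi$. The same holds for $v'$, so $g=0$ on $O$.

Every leaf with $|s|<3.9$ meets $O$. By Lemma \ref{lem:cal}(ii), the function $g$ vanishes on $\{|s|<3.9\}$, and then on all of $\Omega$.
\end{proof}

\subsection{Nearby Images with Distant Textures}

\begin{thm}\label{thm:cont}
Let $\Omega$ be a rectangle, $\eta\in(0,1)$ and $C>0$. There are two uniformly bounded sequences $f_n^+,f_n^-\in\U$ with a common limit in $L^2(\Omega)$, such that $V(f_n^\pm)\to v^\pm$ in $L^2(\Omega)$ and
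\[
J^\circ(v^+-v^-)\ge2\mu(1-\eta),\qquad\|v^+-v^-\|_{L^2(\Omega)}\ge C .
\]
\end{thm}

\begin{proof}
\emph{Step 1: Parameters.} Choose $\kappa\le10^{-5}$ with $(1-\kappa)\sqrt{1-\kappa^2}\ge1-\eta$, and normalize $\Omega$ as above. Choose $H\in C_c^\infty(-1,1)$ with
\[
\|H\|_\infty=H(0)=1-\kappa,\qquad\|H'\|_{L^2}\ge C/\mu .
\]
Let $\Lambda=\|H'\|_\infty$ and $U(t)=\|H''\|_\infty\max(-2,\min(2,t))$. Take $\delta\in(0,1/4]$ so small that
\begin{equation}\label{eq:delta}
(1-\kappa)(1+3\delta)+6\Lambda\delta\le1 .
\end{equation}
Let $\rho$ be a smooth function on $[0,1]$ which vanishes on $[0,\delta]$ and satisfies $0\le\rho\le1+3\delta$ and $\int_0^1\rho=1$. The function $R(t)=\int_0^t(1-\rho)$ then satisfies $R(t)=t$ on $[0,\delta]$, $R(1)=0$ and $|R|\le3\delta$. None of these choices depends on $\eps$.

\emph{Step 2: Certificates.} Put
\[
\pi(t)=\frac{\max(|t|-\eps,0)}{1-\eps},\qquad\zeta(t)=\max\Big(1-\frac{\pi(t)}\delta,\,0\Big).
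\]
Thus $\zeta=1$ on $[-\eps,\eps]$ and $\zeta=0$ outside $[-1/2,1/2]$. Define
\begin{align*}
p&=\zeta(d)\nabla d-\zeta(|s|-s_\eps)\,\nu,\\
q&=H(s)\rho(\pi(y))\,(1,0)+\operatorname{sgn}(y)H'(s)R(\pi(y))\,e .
\end{align*}
Both fields are Lipschitz and tangent to $\partial\Omega$. The two terms of $p$ have disjoint supports, so $|p|\le1$. The field $q$ is supported in $\{|s|\le1\}$, where $p=(0,\zeta(y))$. If $\pi(y)\le\delta$ there, then
\[
|p\pm q|\le1-\pi(y)/\delta+2\Lambda\pi(y)\le1
\]
by \eqref{eq:delta}. If $\pi(y)\ge\delta$, then $p=0$ and $|q|$ is at most the left side of \eqref{eq:delta}. So $|p\pm q|\le1$ everywhere.

The measure $Dw$ has direction $\nabla d$ on $\{|d|<\eps\}$ and direction $-\nu$ on the two leaves $|s|=s_\eps$, and it has no other part. On these sets $q=0$ and $p$ equals the direction of $Dw$. Set
\[
u_\pm=U(s)\mp H'(s),\qquad v_\pm=-\di p\pm\di q .
\]
By \eqref{eq:green}, we have $v_\pm\in K$ and $\pair{v_\pm}w=J(w)$. The functions $U\mp H'$ are nondecreasing, so Lemma \ref{lem:cal}(i) shows that $w$ certifies $(u_\pm,v_\pm)$. By Lemmas \ref{lem:rigid} and \ref{lem:cert}, the images
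\begin{equation}\label{eq:f}
f_\eps^\pm=\mu\big(U(s)-\di p\big)+\lambda w\pm\mu\big(\di q-H'(s)\big)
\end{equation}
belong to $\U$, and $V(f_\eps^\pm)=\mu v_\pm$.

\emph{Step 3: The limit.} Let $\eps\to0$ along a sequence for which $s_\eps$ converges. Then $b\to\kappa(1-|y|)$ uniformly, and the function $s$ converges uniformly to a function $\bar s$ of the same form. We compute
\begin{align*}
\di p&=\zeta'(d)+\zeta(d)\Delta d-\operatorname{sgn}(s)\,\zeta'(|s|-s_\eps)/a-\zeta(|s|-s_\eps)\,b',\\
\di q&=H'(s)\Big(\rho(\pi(y))+\frac{1-\rho(\pi(y))}{1-\eps}\,\mathbf 1_{\{|y|>\eps\}}\Big).
\end{align*}
Since $\delta$ is fixed, these functions and $w$ are uniformly bounded. They converge almost everywhere, because the level sets of $d$ and $\bar s$ are null. Hence they converge in $L^2(\Omega)$, and the limit of $\di q$ is $H'(\bar s)$. By \eqref{eq:f}, the two sequences of images have a common limit, while
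\[
v^+-v^-=2\mu H'(\bar s).
\]
The $L^2$-norm of this difference is $2\mu\sqrt{2m}\,\|H'\|_{L^2}\ge C$. Finally, the function $g=\mathbf 1_{\{\bar s<0\}}$ satisfies $\pair{H'(\bar s)}g=2mH(0)$ and $J(g)\le2m/\sqrt{1-\kappa^2}$. Therefore
\[
J^\circ(v^+-v^-)\ge2\mu(1-\kappa)\sqrt{1-\kappa^2}\ge2\mu(1-\eta).\qedhere
\]
\end{proof}

\begin{cor}\label{cor:cont}
Let $\Omega$ be a rectangle, and let $\Phi:L^2(\Omega)\to L^2(\Omega)$ be continuous from the norm topology to the weak topology. Then
\[
\sup_{f\in\U}J^\circ(\Phi(f)-V(f))\ge\mu,\qquad\sup_{f\in\U}\|\Phi(f)-V(f)\|_{L^2(\Omega)}=\infty .
\]
The first bound is attained by $\Phi=0$.
\end{cor}

\begin{proof}
Combine Theorem \ref{thm:cont} with Lemma \ref{lem:two}, and let $\eta\to0$ and $C\to\infty$. The last claim follows from the constraint $J^\circ(V(f))\le\mu$.
\end{proof}

\begin{rmk}\label{rmk:nonunique}
Since $K$ is closed and $J$ is lower semicontinuous, certificates pass to strong limits. In Theorems \ref{thm:disc} and \ref{thm:cont}, the limit image therefore has two distinct minimizers. This answers the uniqueness question of \cite{ag} in the negative for $N\ge64$ and for rectangles. It also shows that the quadratic term in Problem \eqref{eq:pen} restores neither uniqueness nor continuity.
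\end{rmk}

\begin{thebibliography}{99}
\bibitem{auj} J.-F. Aujol, G. Aubert, L. Blanc-F\'eraud and A. Chambolle. Image decomposition into a bounded variation component and an oscillating component. \emph{J. Math. Imaging Vision}, 22:71--88, 2005.
\bibitem{ag} R. Awi and R. Gupta. Uniqueness of minimizers for some variational problems arising in image processing. arXiv:1807.10960, 2018.
\bibitem{cha} A. Chambolle. An algorithm for total variation minimization and applications. \emph{J. Math. Imaging Vision}, 20:89--97, 2004.
\bibitem{dk} F. Deutsch and P. Kenderov. Continuous selections and approximate selection for set-valued mappings and applications to metric projections. \emph{SIAM J. Math. Anal.}, 14:185--194, 1983.
\bibitem{duv} V. Duval. A comparative analysis of the TVL1 and the TV-G models. Preprint hal-00968885.
\bibitem{eg} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
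\bibitem{fl} M. Finzel and W. Li. Piecewise affine selections for piecewise polyhedral multifunctions and metric projections. \emph{J. Convex Anal.}, 7:73--94, 2000.
\bibitem{had} A. Haddad. Texture separation $BV-G$ and $BV-L^1$ models. \emph{Multiscale Model. Simul.}, 6:273--286, 2007.
\bibitem{kos} S. Kindermann, S. Osher and J. Xu. Denoising by BV-duality. \emph{J. Sci. Comput.}, 28:411--444, 2006.
\bibitem{lwm} A. J. Lazar, D. E. Wulbert and P. D. Morris. Continuous selections for metric projections. \emph{J. Funct. Anal.}, 3:193--216, 1969.
\bibitem{mey} Y. Meyer. \emph{Oscillating Patterns in Image Processing and Nonlinear Evolution Equations}. American Mathematical Society, 2001.
\bibitem{pin} A. Pinkus. Continuous selections for the metric projection on $C_1$. \emph{Constr. Approx.}, 4:85--96, 1988.
\bibitem{rof} L. Rudin, S. Osher and E. Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D}, 60:259--268, 1992.
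\end{thebibliography}

\end{document}
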